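# The ATR$^{++}$ Separation from One Telescoping Sum and One Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ATR$^{++}$ task asks for the terminal type of the $k$-th ancestor of a marked node. Its main theorem separates Transformers from one-pass streaming models. We give a short, self-contained proof of both halves. Suppose there are $B$ keys and $M$ terminal types, and, as in the original construction, each node's key, parent key and type share one input position. Then a one-head softmax Transformer of depth $k+1$ and width $O(\log(B+M))$ is correct on every well-formed instance. Conversely, fix $k$, let $B=\Theta(M)$, and consider a streaming model whose entire memory is $O(d\log M)$ bits. On two explicit distributions with independent random types, it needs $d=\Omega(M)$ to reach any fixed positive accuracy. The first proof is a telescoping sum and the second rests on one union bound. We use no communication lower bound, entropy inequality or estimate of binomial tails.

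## 1 Introduction

We revisit the separation that underlies the ATR$^{++}$ benchmark [1]. A document lists the nodes of a tree, and a query at the end names one node and asks for the type of its $k$-th ancestor. The main result of [1] has two parts. Its Theorem 1 says that a one-head Transformer of depth $\Theta(k)$ solves the task exactly, with width $\tilde O(M)$ when $B=\tilde O(M)$. Its Theorem 2 says that, for fixed $k$ and $B=\Theta(M)$, a bounded-precision streaming model needs state dimension $\Omega(M)$ to have small error on a hard distribution. The second part is derived there from communication lower bounds for pointer chasing, which are invoked without proof.

The difficulty of following pointers turns out to be irrelevant to this lower bound. We freeze the pointers and use only the randomness of the types. Each memory state is then a fixed answer sheet, and there are too few sheets for any of them to guess many types correctly. For the upper bound, we let each node offer the attention head the difference between its parent's code and its own. The residual connection adds up these differences, and they telescope.

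Our contributions are: (i) a single induction that proves the upper bound in the input layout of [1], with logarithmic width; (ii) a union bound that limits recall of independent uniform types for every pointer structure at once; and (iii) the resulting bound $d=\Omega(M)$, under the assumptions just stated, both on grammar-generated trees and on the random functions used in [1]. We do not treat the auxiliary statements of [1] on receptive fields and intervention signatures.

## 2 Related Work

**Tree retrieval and multi-hop attention.** Associative Treecall is due to Arora et al. [2], and [1] extends it with markers and $k$-hop queries. The plan of $k$ lookups followed by a readout is taken from [1]. Sanford, Hsu and Telgarsky [3] solve a related $k$-hop task in depth $O(\log k)$, allowing arbitrary token-wise maps. Other multi-hop constructions appear in [4, 5]. Attention lookup in logarithmic width is known [6, 7]. Cancelling old residual content by subtraction is a familiar device, and a target-minus-source readout appears in [8].

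**Memory bounds through indexing and entropy.** Recurrent lower bounds for retrieval are often obtained by reduction from INDEX [6, 7], whose randomized one-way complexity is linear [9]. The shortest earlier arguments we know that also capture the logarithm of the alphabet size are information-theoretic. They combine Fano's inequality with the chain rule, in the manner of the random access code bound [10]. Recent information-theoretic bounds for recall appear in [11, 12, 13]. The order of our memory bound is therefore already known for one-hop recall.

**Counting arguments.** The closest ancestors of our lower bound are the state count for copying in Jelassi et al. [14] and the counting proof for INDEX presented by Roughgarden [15]. The idea of an answer sheet comes from the latter, which goes on to estimate the volume of a Hamming ball. We observe that, over a growing alphabet, the trivial count of $2^N$ subsets of $N$ queries is enough. The same count handles queries that share an ancestor, so no reduction is needed.

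## 3 The ATR$^{++}$ Task and the Two Model Classes

**Instances.** Let $\Sigma$ be the set of $M$ types, including $\mathtt{NULL}$, and let $[B]$ be a disjoint set of keys. A document contains one *record* $(b,p,a)$ for each node, giving its key, its parent's key and its type. The root has parent key $\mathtt{NULL}$. The document is followed by $\mathsf{EOS}$ and a query key $v$. The answer $y$ is the type of $\mathrm{anc}_k(v)$, or $\mathtt{NULL}$ if that ancestor does not exist. The hop count $k$ is a parameter of the task.

An instance is *well formed* if its keys are distinct, and if $v$ and all non-null parent keys occur among them. We allow cycles. We write $\log$ for the logarithm to base 2.

**Transformers.** A layer adds the output of one causal softmax head to the residual stream. Its query, key and value maps are linear, and its MLP is zero. Following the embedding layout of [1, §5], each record occupies one position and the last position holds $v$.

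**Streaming models.** An *$m$-bit streaming model* reads the document and $\mathsf{EOS}$, and is then in one of at most $2^m$ states. Its answer is an arbitrary function of that state and the query. The bounded-precision assumption of [1, §6] is $m\le c\,d\log M$ for a constant $c$, where $d$ is the state dimension. Our bounds hold for each fixed value of the model's random coins, so they also cover randomized models.

## 4 Upper-Bound Construction: Telescoping Hops with a 1-Head Transformer

**Theorem 1.** *For all $B,M,k,T$, there is a one-head Transformer of depth $k+1$ and width $4\lceil\log(B+M)\rceil$ whose argmax prediction is correct on every well-formed instance of length at most $T$, in the layout of Section 3. It uses no positional encoding, and its attention scale is $2\ln(8(k+1)T)$.*

**Codes.** Put $q=\lceil\log(B+M)\rceil$, and give the keys and types distinct codes $\kappa(u)\in\{\pm1\}^q$. If $\|w-\kappa(u)\|_\infty\le\frac12$, then

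$$\langle w,\kappa(u)-z\rangle\ \ge\ \tfrac12\qquad\text{for every } z\in\{-1,0,1\}^q \text{ with } z\ne\kappa(u). \tag{1}$$

Indeed, each $w_j$ has the sign of $\kappa(u)_j$ and modulus at least $\frac12$. So every term of the inner product is nonnegative, and at least one is at least $\frac12$.

**The network.** The residual stream has four registers of size $q$, called $\mathrm{key}$, $\mathrm{par}$, $\mathrm{type}$ and $\mathrm{work}$. A record $(b,p,a)$ is embedded as $(\kappa(b),\kappa(p),\kappa(a),0)$, and $\mathsf{EOS}$ is treated as the record $(\mathtt{NULL},\mathtt{NULL},\mathtt{NULL})$. The last position is embedded as $(0,0,0,\kappa(v))$. Any other token is embedded as $0$.

Let $\eta=1/(8(k+1))$ and $\beta=2\ln(T/\eta)$. Every head has query $\beta\cdot\mathrm{work}$ and key $\mathrm{key}$, and adds its output to $\mathrm{work}$. Its value is

$$\mathrm{par}-\mathrm{key}\quad\text{in layers }1,\dots,k,\qquad\qquad \mathrm{type}-\mathrm{key}\quad\text{in layer }k+1.$$

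The logit of $a\in\Sigma$ is $\langle\mathrm{work},\kappa(a)\rangle$ at the last position.

**Correctness by induction.** Only $\mathrm{work}$ is ever changed, and keys and values do not depend on it. It therefore suffices to follow its content $w_\ell$ at the last position after $\ell$ layers.

Let $u_0=v$. For $1\le\ell\le k$, let $u_\ell$ be the parent key in the record with key $u_{\ell-1}$. Let $u_{k+1}$ be the type in the record with key $u_k$. A walk that passes the root stays at the $\mathsf{EOS}$ record, so $u_{k+1}=y$ in all cases. We claim that

$$\|w_\ell-\kappa(u_\ell)\|_\infty\le4\ell\eta\qquad(0\le\ell\le k+1).$$

This holds for $\ell=0$. Assume it for $\ell-1$, and note that $4(k+1)\eta=\frac12$. By (1), the record with key $u_{\ell-1}$ outscores every other position by at least $\beta/2$. The other positions thus have total attention weight at most $Te^{-\beta/2}=\eta$. All values have entries in $[-2,2]$, so the head's output is within $4\eta$, in each coordinate, of that record's value

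$$\kappa(u_\ell)-\kappa(u_{\ell-1}).$$

Adding the output to $w_{\ell-1}$ proves the claim for $\ell$. At $\ell=k+1$, inequality (1) shows that the logit of $y$ exceeds all others by at least $\frac12$. ∎

**Normalization.** Like the calculation in [1], this proof omits normalization. Pre-norm blocks can be accommodated by storing each residual vector $h$ as $(h,C,-h,-C)$ for a constant $C$. With a suitable gain, LayerNorm multiplies this vector by $C/\sqrt{C^2+\|h\|^2}$, which tends to $1$ as $C\to\infty$. There are finitely many instances and the logit margin is positive, so some finite $C$ preserves every prediction.

## 5 Lower Bounds for Streaming Models by a Union Bound

**Hard distributions.** Let $M\ge4$ and $1\le k\le B/2$. Fix a set $\Gamma\subseteq\Sigma\setminus\{\mathtt{NULL}\}$ of $A=\lceil\sqrt M\rceil$ active types. The *skeleton* of a document consists of its keys, its parent keys and the order of its records. Both distributions below have $B$ nodes, whose types are uniform on $\Gamma$ and independent of one another, the skeleton and the query.

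- **Trees.** Use the equiprobable rules $S\to aS$ and $S\to Sa$ for $a\in\Gamma$, with $a$ as the head terminal. Truncate after $B$ expansions by deleting $S$. In order of generation, the nodes $v_1,\dots,v_B$ form a path rooted at $v_1$. Assign the keys by a random bijection, and query a uniform node among $v_{k+1},\dots,v_B$.
- **Random functions.** As in [1, §6], take a uniform function $f:[B]\to[B]$, list the records $(b,f(b),a_b)$ in random order, and query a uniform key. The law of the types is left open in [1], and we use the one above.

**Theorem 2.** *Let $M\ge4$ and $1\le k\le B/2$, and put*

$$\rho=\frac{4m}{B\log M}+\frac2{\log M}+\frac2B.$$

*Every $m$-bit streaming model has accuracy at most $\rho+M^{-1/2}$ on the tree distribution. On the random-function distribution it has accuracy at most $(k+1)\sqrt{2\rho}+M^{-1/2}$.*

*Consequently, if $m\le c\,d\log M$, $k$ is fixed and $B,M\to\infty$, then any fixed positive accuracy on either distribution requires $d=\Omega(B)$. For $B=\Theta(M)$ this is $d=\Omega(M)$.*

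**The union bound.** Call $\mathrm{anc}_k(v)$ the *target* of the query $v$.

**Lemma 3.** *Fix a skeleton and a set of $N$ queries whose targets exist. Draw the types independently and uniformly from $\Gamma$, and put $r=\lceil(m+N)/\log A\rceil$. With probability at least $1-1/A$, the queries that a given $m$-bit streaming model answers correctly have at most $r$ distinct targets.*

*Proof.* Fix a state $s$ and a set $I$ of $r+1$ queries with distinct targets. The answers given from $s$ are constants, while the correct answers on $I$ are independent and uniform. So $s$ is right on all of $I$ with probability at most $A^{-(r+1)}$. There are at most $2^m2^N\le A^r$ pairs $(s,I)$. Hence, with probability at least $1-1/A$, no state is right on any such set. This includes the state that the document actually produces. ∎

**Proof of Theorem 2.** Condition on the skeleton and apply the lemma to all possible queries. In both distributions $N\ge B/2$. Since $\log A\ge\frac12\log M$, we have $r/N\le\rho$ and $1/A\le M^{-1/2}$.

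On the tree, distinct queries have distinct targets. The accuracy is therefore at most $r/N+1/A$, which is the first bound.

For a random function, $N=B$. Let $\mu_u$ be the fraction of queries with target $u$. By Cauchy–Schwarz, any $r$ targets account for a fraction at most $(r\sum_u\mu_u^2)^{1/2}$ of the queries. For independent uniform keys $x,x'$,

$$\mathbb E\sum_u\mu_u^2=\Pr[f^k(x)=f^k(x')]\le\binom{2k+2}{2}\frac1B\le\frac{2(k+1)^2}{B}.$$

To see the first inequality, reveal $x,f(x),\dots,f^k(x),x',f(x'),\dots,f^k(x')$ in order. As long as there has been no repetition, the next point is uniform on $[B]$, and the event in question forces a repetition. Averaging over the skeleton and using $\mathbb E\sqrt X\le\sqrt{\mathbb EX}$, the accuracy is at most $(k+1)\sqrt{2r/B}+1/A$. This gives the second bound.

Finally, $m\le c\,d\log M$ implies $\rho\le4cd/B+o(1)$. A fixed positive accuracy keeps $\rho$ bounded away from zero, and so $d=\Omega(B)$. ∎

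**Ambiguity and shortcuts.** The tree distribution meets the design requirements of [1, §3]. For $B=M$, each active type occurs about $\sqrt M$ times in expectation. The answer is independent of the skeleton and the query, so its mutual information with positional features is exactly zero.

Displacements also vary widely. With probability $\frac12$, the nodes $v_i$ and $v_{i-k}$ are emitted on the same side of $S$ and lie within distance $k$. Otherwise all $B-i$ later nodes lie between them.

**Implications for deep and hybrid models.** The parameter $m$ counts everything carried past $\mathsf{EOS}$, including the states of all layers and any convolution buffer. The theorem thus covers any depth and any local mixing whose total memory is $O(d)$ words of $O(\log M)$ bits, as assumed in [1]. If each of $L$ layers keeps its own $d$-dimensional state, the bound applies to $Ld$. For $B\le\mathrm{poly}(M)$, the order $\Omega(B)$ is optimal in this model class, since $O(B)$ words can store the whole document.

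## 6 Discussion

The shorter proofs also settle three points in the original argument. First, the hop update displayed in [1, §5] adds the new key without removing the old one, so the next lookup has two equally good matches. The value $\mathrm{par}-\mathrm{key}$ removes the old key. Second, a bound of $\Omega(B)$ bits gives only $d=\Omega(B/\log M)$ at the stated precision. Lemma 3 charges $\log A$ bits for each recalled type and recovers the logarithm. Third, a function $[B]\to[B]$ always has a cycle, whereas ATR$^{++}$ is defined on trees. Our first distribution places the lower bound inside the task family itself.

The union bound has a price. Counting all subsets wastes up to $N$ bits, so Lemma 3 is less sharp than the entropy bounds and says nothing for two active types. The loss is negligible when $M\to\infty$, which is the regime of the separation.

Lemma 3 remains valid if the model is given the skeleton for free, and Theorem 2 holds already for $k=1$. The separation therefore reflects the cost of storing the types before the query is known. It does not show that several hops are harder than one.

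## 7 Conclusion

With the record layout and bounded-precision assumption of [1], both halves of the ATR$^{++}$ separation have elementary proofs. For fixed $k$ and $B=\Theta(M)$, a one-head Transformer of depth $k+1$ and width $O(\log M)$ is always correct. On either of our two distributions, a streaming model of dimension $o(M)$ has accuracy tending to zero.

## References

[1] L. Lemma and F. Detective. *ATR$^{++}$: Ambiguous Multi-hop Binding as Pointer-Chasing, with Mechanistic Certificates.* January 2026.

[2] A. Arora, N. Rathi, N. R. Selvam, R. Csordás, D. Jurafsky and C. Potts. *Mechanistic Evaluation of Transformers and State Space Models.* arXiv:2505.15105.

[3] C. Sanford, D. Hsu and M. Telgarsky. *Transformers, Parallel Computation, and Logarithmic Depth.* arXiv:2402.09268.

[4] S. Ravfogel, G. Yehudai, J. Bruna and A. Bietti. *Geometric Factual Recall in Transformers.* arXiv:2605.12426.

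[5] Y. Eitan, G. Yehudai and H. Maron. *Improving the Expressive Power of Hybrid Sequence Models via Multi-Hop Retrieval.* arXiv:2610.25250.

[6] S. Bhattamishra, M. Hahn, P. Blunsom and V. Kanade. *Separations in the Representational Capabilities of Transformers and Recurrent Architectures.* arXiv:2406.09347.

[7] K. Wen, X. Dang and K. Lyu. *RNNs are not Transformers (Yet): The Key Bottleneck on In-context Retrieval.* arXiv:2402.18510.

[8] N. Zanarini, N. Ferrari and E. Lamma. *Graph Memory Transformer (GMT).* arXiv:2604.23862.

[9] I. Kremer, N. Nisan and D. Ron. *On Randomized One-Round Communication Complexity.* Computational Complexity 8, 1999.

[10] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. *Dense Quantum Coding and a Lower Bound for 1-way Quantum Automata.* arXiv:quant-ph/9804043.

[11] J. Cooper, I. Diakonikolas, M. Ma and F. Sala. *Expressivity-Efficiency Tradeoffs for Hybrid Sequence Models.* arXiv:2603.08859.

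[12] Y. Koren, A. Ben-Kish, R. Giryes, L. Wolf and I. Zimerman. *On the Recall Scaling Laws in Mamba: A Theoretical and Mechanistic Study via Hashing.* arXiv:2609.07681, Lemma F.7.

[13] J. Wang, L. Brunswic and B. Sengupta. *What Exact Recall Costs, and What It Misses.* arXiv:2612.13325, §5.

[14] S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach. *Repeat After Me: Transformers are Better than State Space Models at Copying.* arXiv:2402.01032.

[15] T. Roughgarden. *Communication Complexity (for Algorithm Designers).* arXiv:1509.06257, Lecture 2.
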